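\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\def\rea{\mathbb{R}}
\def\calm{\mathcal{M}}
\def\caln{\mathcal{N}}
\def\cals{\mathcal{S}}
\def\frb{\mathfrak{b}}
\def\frg{\mathfrak{g}}
\def\frk{\mathfrak{k}}
\def\im{{\rm im}\,}

\title{Universal Tracking with Fixed Gain Forces\\ Killing Inputs in Controllable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong control contraction metric (CCM) requires the input fields to be Killing fields. We show that this requirement comes from the tracking problem itself. Consider a smooth, time-invariant, controllable control-affine system under a law $u=u_\star+k(x,x_\star)$ that is smooth near $x=x_\star$. Suppose that every feasible reference, including those with unbounded input, is locally exponentially stable. Then the input fields are Killing for a locally bounded measurable metric. If they are analytic or complete, they also generate a finite-dimensional Lie algebra. No Lyapunov function and no uniformity over references are assumed. If only the periodic references are stable, a block-triangular Killing condition remains necessary. On a closed manifold with an input matrix of constant rank, a law that works for all references exists if and only if a smooth strong CCM does. For a fully actuated system on a closed manifold, a law that works for all references with bounded input exists if and only if the inputs act isometrically on each level of a tower of homogeneous bundles. Without such a tower, the gain of any controller must grow at least linearly with the input bound.
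\end{abstract}

{\keywords nonlinear systems, contraction analysis, Killing fields, Lie groups, tracking control}

\section{Introduction}

Contraction analysis studies the convergence of trajectories through their linearizations \cite{LS}. The control contraction metric (CCM) method of Manchester and Slotine \cite{MS} turns it into a convex procedure for tracking all feasible references of a system. In the strong form of the method, each input field must be a Killing field of the metric. The resulting feedback is
\begin{equation}\label{law}
u=u_\star+k(x,x_\star),
\end{equation}
whose correction term does not depend on the reference input $u_\star$. Learned contraction controllers often have the same form \cite{SJF,HCD}.

Wu, Yi and Manchester \cite{WYM} carried the method over to embedded manifolds and Lie groups; see \cite{LQL} for a later development. They pointed out that topology may prevent the input fields from being Killing. This raises two questions. When the condition fails, has only the certificate failed, or is there no controller of the form \eqref{law}? And which manifolds are obstructed?

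The closest earlier results are \cite[Prop.~1]{MS} and \cite[Prop.~1]{YWM}. They derive the Killing condition from a contraction metric, respectively a smooth incremental Lyapunov function, that is common to all references. The existence of that common certificate is assumed there. We start instead from local stability of each individual reference. The contributions, all for smooth time-invariant systems, are as follows.

\begin{itemize}
\item[1.] For a controllable system on any manifold, exponential tracking of all references by \eqref{law} forces the Killing condition, for a locally bounded measurable metric. Analytic or complete input fields must then generate a finite-dimensional Lie algebra. Stability of the periodic references alone forces a graded Killing condition (Theorem~\ref{thm:main}).

\item[2.] The obstruction to tracking all references survives when an integrator is added to each input. For systems with a CCM and constant input rank, it disappears after an extension by a matrix Lie group (Section~\ref{sec:ext}).

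\item[3.] On closed manifolds with constant input rank, the strong CCM conditions are necessary and sufficient for tracking all references by \eqref{law} (Theorem~\ref{thm:closed}).

\item[4.] For references with bounded input, we determine the fully actuated systems on closed manifolds for which \eqref{law} suffices, and the manifolds that carry them (Theorem~\ref{thm:tower} and Corollary~\ref{cor:top}).
\end{itemize}

The proofs borrow invariant norms from the theory of matrix semigroups \cite{BW}. Our graded metrics are a form of Zimmer's distal structures \cite{Zim}, and the towers are smooth analogues of Furstenberg's \cite{Fur}.

{\it Notations:} Manifolds are smooth, connected and without boundary, and closed means compact. The symbols $|\cdot|$ and $d$ refer to an auxiliary Riemannian metric, and $\|\cdot\|$ is a Euclidean norm. We write $L_X$ for the Lie derivative, $DX$ for the Jacobian in a chart, and $e_i$ for the standard basis vectors.

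\section{Preliminaries}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+B(x)u,\qquad x\in\calm,\ u\in\rea^m,
\end{equation}
where $\dim\calm=n\ge1$, and $f$ and the columns $b_1,\dots,b_m$ of $B$ are smooth vector fields. Let $\frb$ be the Lie algebra generated by the $b_i$. Inputs are piecewise continuous and bounded on bounded intervals. A \emph{reference} is a solution $(x_\star,u_\star)$ on $[0,\infty)$. An \emph{arc} is a solution on some $[0,T]$ with $T>0$, and a \emph{loop} is an arc that returns to its initial state.

The system is \emph{controllable} if every state can be joined to every state by an arc with piecewise constant input.\footnote{Allowing piecewise continuous inputs gives the same notion \cite{GS}.} Its inputs are \emph{transitive} if $\dot x=B(x)u$ is controllable, as happens when $\frb$ spans every tangent space. It is \emph{fully actuated} if $B$ has rank $n$ everywhere, with $m>n$ allowed. Full actuation implies the other two properties.

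A \emph{fixed-gain law} is a feedback \eqref{law} with $k$ smooth near the diagonal and $k(x,x)=0$. Its differential gain $K(x):=\partial_1k(x,x)$ may vary with the state and need not be bounded. The law \emph{stabilizes} a reference if there are $R,\lambda>0$ such that
\begin{equation}\label{stab}
d(x(t),x_\star(t))\le Re^{-\lambda t}d(x(0),x_\star(0)),\quad t\ge0,
\end{equation}
for all $x(0)$ in some neighbourhood of $x_\star(0)$. The neighbourhood, $R$ and $\lambda$ may all depend on the reference.

\vspace{.4em}
\noindent\textbf{Problem set.} Determine which systems admit a single fixed-gain law that stabilizes all references, or all references with bounded input.
\vspace{.4em}

Along an arc $\alpha$, the closed-loop variational dynamics are
\begin{equation}\label{var}
\delta\dot x=(A+BK)\delta x,\qquad A=Df+\textstyle\sum_iu_iDb_i .
\end{equation}
We denote their transition map by $\Phi_\alpha$. The eigenvalues of $\Phi_\alpha$ for a loop $\alpha$ are its \emph{multipliers}. Differentiating \eqref{stab} with respect to $x(0)$ shows that the transition map over $[0,t]$ has norm at most $Re^{-\lambda t}$.

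For a smooth Riemannian metric $g$ and some $\lambda>0$, the conditions of \cite{MS,WYM} read as follows.
\begin{itemize}
\item[\bf C0] For all $u\in\rea^m$ and all nonzero $\xi$ that are $g$-orthogonal to $\im B$, we have $(L_{f+Bu}\,g)(\xi,\xi)<-2\lambda g(\xi,\xi)$.
\item[\bf C1] The inequality in {\bf C0} holds for $u=0$.
\item[\bf C2] $L_{b_i}g=0$ for every $i$.
\end{itemize}
We call $g$ a CCM under {\bf C0}, and a \emph{strong} CCM under {\bf C1} and {\bf C2}.

A \emph{graded metric} consists of smooth subbundles
\[
0=E_0\subset E_1\subset\dots\subset E_r=T\calm
\]
and inner products $g_j$ on the quotients $E_j/E_{j-1}$. For $r=1$ it is an ordinary metric. It is \emph{rough} if the $g_j$ are only required to be Borel measurable and, on each compact set, bounded above and below by smooth metrics. A vector field is \emph{Killing} for it if its local flow preserves every $E_j$ and every $g_j$ at every point.

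\section{Killing Fields and Fixed-Gain Tracking}

\subsection{General results}

\begin{thm}\label{thm:main}
Let \eqref{sys} be controllable, and fix a fixed-gain law.
\begin{itemize}
\item[(a)] Suppose that no loop has a multiplier of modulus greater than one. This holds if all periodic references are Lyapunov stable. Then there is a rough graded metric for which every $X\in\frb$ is Killing. In particular, $DX$ has purely imaginary spectrum at each zero of each $X\in\frb$.
\item[(b)] If the law stabilizes all references, one can take $r=1$. If moreover the $b_i$ are real analytic, then $\dim\frb\le n(n+1)/2$. If instead they are smooth and complete, then $\dim\frb<\infty$.
\item[(c)] If the inputs are transitive, the metrics in (a) and (b) are smooth.
\end{itemize}
\end{thm}

\begin{proof}
We construct norms that do not increase along \eqref{var}, and then let the reference input become impulsive.

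1) \emph{Regular arcs.} Call an arc \emph{regular} if it ends with a piecewise constant segment whose endpoint map, as a function of the durations and input values, is a submersion at that segment. Fix $x$. The endpoint maps with $1,2,\dots$ pieces are countably many smooth maps whose images cover $\calm$. Sard's theorem therefore provides a regular arc from $x$. Appending a piecewise constant arc, we obtain a regular arc from $x$ to any prescribed $y$.

By the implicit function theorem, every regular arc from $x$ to $y$ belongs to a family of regular arcs from $x'$ to $y'$. The family is defined for $(x',y')$ near $(x,y)$, and its transition maps are smooth in $(x',y')$. Note also that any arc followed by a regular arc is regular.

2) \emph{The loop semigroup.} Fix $o\in\calm$, and let $\cals$ be the semigroup of the maps $\Phi_\alpha$ for loops $\alpha$ at $o$. In case (a), choose a maximal chain of $\cals$-invariant subspaces
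\[
0=V_0\subset\dots\subset V_r=T_o\calm .
\]
By Lemma~\ref{lem:trace} in the Appendix, $\cals$ is bounded on each $V_j/V_{j-1}$.

In case (b), $\cals$ itself is bounded. Otherwise, since its elements are invertible, we could choose loops one after another so that the product of the transition maps has norm at least $l$ after the $l$th choice. Inserting a fixed loop before each choice makes the total duration infinite. The result is a reference that violates \eqref{stab}. So in case (b) we take $r=1$ and $V_1=T_o\calm$.

3) \emph{Subbundles and norms.} Set $E_j(x):=\Phi_\alpha V_j$ for an arc $\alpha$ from $o$ to $x$. If $\beta$ is an arc from $x$ to $o$, then $\Phi_\beta\Phi_\alpha V_j=V_j$. Hence $E_j(x)=\Phi_\beta^{-1}V_j$ does not depend on $\alpha$. All transition maps preserve the $E_j$, and step 1 shows that they are smooth subbundles.

Fix a norm $|\cdot|_j$ on $V_j/V_{j-1}$. For $\xi\in E_j(x)$ define
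\[
N_j(\xi):=\sup\{|\Phi_\beta\xi|_j:\ \beta\text{ is a regular arc from $x$ to $o$}\}.
\]
Write $\xi=\Phi_\alpha\eta$ with $\alpha$ in a smooth family of arcs from $o$. Step 2 then bounds $N_j$ from above, locally uniformly in $x$. One smooth family of arcs $\beta$ bounds it from below on $E_j/E_{j-1}$. So $N_j$ is a norm on $E_j/E_{j-1}$, locally comparable with a smooth one. It is lower semicontinuous on $E_j$, because each $\beta$ in the supremum extends to a family. By concatenation,
\begin{equation}\label{mono}
N_j(\Phi_\alpha\xi)\le N_j(\xi)\quad\text{for every arc $\alpha$ from $x$.}
\end{equation}

4) \emph{Impulsive references.} Let $\phi$ be the time-$s$ flow of $\pm b_i$, with $s>0$, and suppose that it is defined at $x$. Let $\alpha_\epsilon$ be the arc from $x$ with input $\pm e_i/\epsilon$ and duration $\epsilon s$. In the time $t/\epsilon$, equations \eqref{sys} and \eqref{var} become
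\[
x'=\pm b_i+\epsilon f,\qquad \delta x'=\big(\pm Db_i+\epsilon(Df+BK)\big)\delta x .
\]
Hence $\Phi_{\alpha_\epsilon}\xi\to d\phi\,\xi$ in $T\calm$ as $\epsilon\to0$, and $d\phi$ preserves $E_j$. Lower semicontinuity and \eqref{mono} give $N_j(d\phi\,\xi)\le N_j(\xi)$. The same argument with the opposite sign gives equality.

Thus the set $E_j$ and the function $N_j$ are invariant along the orbits of the tangent lifts of the $b_i$. Brackets of lifts are lifts of brackets, and by the orbit theorem \cite{Sus} their integral curves stay in these orbits. So the flow of every $X\in\frb$ preserves $E_j$ and $N_j$.

5) \emph{Inner products.} Let $g_j(x)$ be dual to the quadratic form that sends a covector $p$ to the mean of $p(\xi)^2$ over the unit ball of $N_j$ in $E_j(x)/E_{j-1}(x)$. This is the Binet--Legendre construction \cite{MT}. It commutes with linear isometries and yields a rough graded metric for which all of $\frb$ is Killing. At a zero of $X$, the maps $\exp(tDX)$ are isometries on each quotient, so $DX$ has imaginary spectrum. The statements on $\dim\frb$ follow from Lemma~\ref{lem:finite}.

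For (c), apply step 1 to $\dot x=Bu$. Near any point, it gives compositions of flows of fields in $\frb$ that send $o$ to $x'$ and depend smoothly on $x'$. They push $g_j(o)$ forward to $g_j(x')$, which is therefore smooth.
\end{proof}

\begin{rem}
The theorem applies to any connected open set on which the restricted system is controllable. In (b), controllability can be dropped if $|\Phi_\alpha|\le R$ for all arcs. One then starts at step 4 with $N_1(\xi)=\sup_\alpha|\Phi_\alpha\xi|$, the supremum being over all arcs from $x$.
\end{rem}

\subsection{Dynamic extensions}\label{sec:ext}

Adding an integrator to each input makes the input matrix constant, so that {\bf C2} is easy to impose. The obstruction nevertheless persists. For a related statement that assumes a common Lyapunov function, see \cite[Prop.~2]{YWM}.

\begin{cor}\label{cor:int}
Suppose that the smooth system
\[
\dot y=f_0(y)+\textstyle\sum_iv_iX_i(y),\qquad \dot v=a(y,v)+u
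\]
on $\mathcal Y\times\rea^m$ is controllable, and that a fixed-gain law stabilizes all its references. Then the $X_i$ are Killing for a rough metric on $\mathcal Y$. If they are analytic or complete, they generate a finite-dimensional Lie algebra.
\end{cor}

\begin{proof}
Take the norm $N=N_1$ from the proof of Theorem~\ref{thm:main}(b). By step 4 it does not depend on $v$. Hence $\bar N(\delta y):=\min_{\delta v}N(\delta y,\delta v)$ is a lower semicontinuous norm on $T\mathcal Y$, locally comparable with a smooth one.

Let $\phi$ be the time-$s$ flow of $\pm X_i$. Consider the arc of duration $\epsilon s$ with $v\equiv\pm e_i/\epsilon$, and start \eqref{var} at a minimizing pair $(\delta y,\delta v)$. As $\epsilon\to0$, the state $y$ stays in a compact set, so \eqref{mono} bounds $\delta y(t)$ and $\delta v(t)$ uniformly. Thus
\[
\delta\dot y=\pm\epsilon^{-1}DX_i\,\delta y+O(1),
\]
and $\delta y(\epsilon s)\to d\phi\,\delta y(0)$. As in step 4, $\phi$ preserves $\bar N$. The rest of steps 4 and 5 applies unchanged.
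\end{proof}

{\it Example 1:} A planar two-link arm with both joints actuated has the controllable model $\dot q=J(q)^{-1}p$, $\dot p=a(q,p)+\tau$. Here $q\in\mathbb T^2$ and
\[
J=\begin{bmatrix}c_1+2c_3\cos q_2& c_2+c_3\cos q_2\\ c_2+c_3\cos q_2& c_2\end{bmatrix}>0,\qquad c_3\ne0 .
\]
Fix $\bar q$ with $\sin\bar q_2\neq0$. The field $X(q)=J(q)^{-1}J(\bar q)e_1$ is a constant combination of the columns of $J^{-1}$, and it leaves the circle $q_2=\bar q_2$ invariant. On this circle $DX$ is constant, with first column zero and second column $-J^{-1}(\partial J/\partial q_2)e_1\ne0$. So $\exp(tDX)$ is unbounded for $t\in\rea$, and $X$ is not Killing for any rough metric on $\mathbb T^2$. By Corollary~\ref{cor:int}, no smooth law $\tau=\tau_\star+k(q,\dot q,q_\star,\dot q_\star)$ stabilizes all references of the arm.

A noncommutative extension behaves differently. Let $G$ be the Lie group of matrices $\gamma=\left[\begin{smallmatrix}L&u\\0&1\end{smallmatrix}\right]$ with $L\in\rea^{m\times m}$, $\det L>0$ and $u\in\rea^m$.

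\begin{prop}\label{prop:aff}
Let $B$ have constant rank, and let $g$ satisfy {\bf C0}. Consider the system
\[
\dot x=f(x)+B(x)u,\qquad \dot\gamma=\gamma w
\]
on $\calm\times G$, with input $w$ in the Lie algebra of $G$. It has a strong CCM with the same rate, which is complete if $g$ is.
\end{prop}

\begin{proof}
Finsler's lemma gives a smooth $K_0$ with
\[
(L_fg)(\xi,\xi)+2g(\xi,BK_0\xi)<-2\lambda g(\xi,\xi),\qquad \xi\ne0 .
\]
Let $P$ be the $g$-orthogonal projection onto $\im B$. By {\bf C0}, the form $S_i=L_{b_i}g$ vanishes on $\ker P$, so $S_i(\xi,\xi)=S_i(P\xi,2\xi-P\xi)$. It follows that $S_i(\xi,\xi)=-2g(\xi,BK_i\xi)$ for some smooth $K_i$. Set
\begin{align*}
\Theta(\xi)&=\begin{bmatrix}K_1\xi&\cdots&K_m\xi&K_0\xi\\0&\cdots&0&0\end{bmatrix},\\
\hat g&=g(\delta x,\delta x)+\|\delta\gamma\,\gamma^{-1}-\Theta(\delta x)\|^2 .
\end{align*}
The input flows are right translations of $G$. They preserve $\hat g$, which gives {\bf C2}.

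The vectors orthogonal to the inputs satisfy $\delta\gamma=\Theta(\delta x)\gamma$, hence $\delta u=(K_0+\sum_iu_iK_i)\delta x$. At such a vector, the second term of $\hat g$ and its derivative along the drift vanish. The first term has derivative $(L_{f+Bu}g)(\delta x,\delta x)+2g(\delta x,B\delta u)$, which gives {\bf C1}.

If $g$ is complete, then along a curve of finite $\hat g$-length $x$ converges and $\dot\gamma\gamma^{-1}$ is integrable. So $\gamma$ converges in $G$.
\end{proof}

\subsection{Closed manifolds}

On a closed manifold controllability need not be assumed, and we recover both {\bf C1} and {\bf C2} with a smooth metric.

\begin{thm}\label{thm:closed}
Let $\calm$ be closed and let $B$ have constant rank. The following are equivalent.
\begin{itemize}
\item[(i)] Some fixed-gain law stabilizes all references.
\item[(ii)] The system has a strong CCM.
\item[(iii)] The system is fully actuated, and the $b_i$ are Killing for a smooth Riemannian metric.
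\end{itemize}
When they hold, $\calm$ is a homogeneous space of a compact Lie group.
\end{thm}

\begin{proof}
Under (iii), {\bf C1} is vacuous, so (ii) holds. The Killing fields then span $T\calm$, so the compact isometry group is transitive.

Assume (ii). By Finsler's lemma and compactness, \eqref{var} contracts $g$ for $K=-\rho B^\top g$ with a large constant $\rho$. Take $k(x,x_\star)=K(x_\star)\exp_{x_\star}^{-1}(x)$, and let $V$ be the squared $g$-distance from $x$ to $x_\star$. By {\bf C2}, $\dot V$ does not depend on $u_\star$. Its Taylor expansion at the diagonal gives $\dot V\le-\lambda V$ nearby, which proves (i).

Assume (i). We use the velocity form of the system (cf.\ \cite{LL}),
\begin{equation}\label{vel}
\dot x=\xi,\qquad \dot u=K(x)\xi,\qquad \xi:=f(x)+B(x)u .
\end{equation}
This vector field on $\calm\times\rea^m$ grows at most linearly in $u$, so it is complete. Each forward orbit is a reference along which $\xi$ solves \eqref{var}. Hence $\xi$ decays exponentially, and the orbit converges to a point of $Z:=\{(x,u):\xi=0\}$.

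A point of $Z$ is a constant reference, so $A+BK$ is Hurwitz there. This has two consequences. First, $Z$ is a submanifold with tangent space $\{A\delta x+B\delta u=0\}$. Second, a quadratic Lyapunov function for $A+BK$ shows that orbits of \eqref{vel} starting near this point have length $O(|\xi(0)|)$. By continuous dependence on initial conditions, the orbits of \eqref{vel} therefore converge locally uniformly.

Let $h(x_0)$ be the limit of $x(t)$ on the orbit from $(x_0,0)$. The map $h:\calm\to\calm$ is continuous and homotopic to the identity. Its degree modulo two is one, so it is onto. Thus the projection $Z\to\calm$ is onto, and by Sard's theorem it is a submersion at some point. At that point $\im A\subset\im B$. Since $A+BK$ is invertible, $B$ has rank $n$ there, and hence everywhere. Parts (b) and (c) of Theorem~\ref{thm:main} now give (iii).
\end{proof}

Combined with the controllers of \cite{MS,WYM}, this shows that the local and nonuniform property (i) implies global tracking by sampled-data feedback, with a common rate and overshoot.

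\subsection{Bounded references}

Restricting to bounded inputs enlarges the class of admissible manifolds. A \emph{homogeneous tower} is a sequence of smooth fibre bundles
\[
\calm=\calm_r\to\calm_{r-1}\to\dots\to\calm_0=\{\text{point}\},
\]
each having a closed homogeneous Riemannian manifold as its fibre and the isometry group of that fibre as its structure group. A vector field is \emph{Killing for the tower} if it projects to every $\calm_j$ and its flow there maps fibres isometrically onto fibres. Such a field is Killing for the smooth graded metric formed by the vertical bundles.

The lower bound below covers time-varying, dynamic and discontinuous controllers, even with preview of the reference. We say that a controller has \emph{gain at most $\kappa$} along a reference if
\begin{equation}\label{gain}
\|u(t)-u_\star(t)\|\le\kappa\sup_{0\le s\le t}d(x(s),x_\star(s))
\end{equation}
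whenever the supremum is below some positive threshold.

\begin{thm}\label{thm:tower}
Let $\calm$ be closed and let the inputs be transitive.
\begin{itemize}
\item[(a)] Suppose that there is no homogeneous tower for which all $b_i$ are Killing. Then there are $c,U_0>0$ with the following property. For each $U\ge U_0$, some periodic reference with $\|u_\star\|\le U$ is not made Lyapunov stable by any controller of gain at most $cU$.
\item[(b)] Suppose that such a tower exists and that the system is fully actuated. Then for each $\lambda>0$, one fixed-gain law stabilizes all references with bounded input at rate $\lambda$. There is also a causal controller that steers every initial state onto every reference in time $r$, and satisfies \eqref{gain} globally with a single constant $\kappa$.
\end{itemize}
\end{thm}

\begin{proof}
1) \emph{Lower bound.} Consider $\dot x=Bv$ with $k=0$. If its loops had no multiplier of modulus greater than one, Theorem~\ref{thm:main} and Lemma~\ref{lem:tower} would produce a tower. So some loop has a transition map $P$ of spectral radius greater than one. Append to it a regular arc and its reverse. This leaves $P$ unchanged and makes the endpoint map a submersion.

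For small $\epsilon$, the implicit function theorem now gives loops of $x'=\epsilon f+Bv$ at the same point. Their inputs satisfy $\|v_\epsilon\|\le C_0$, their durations are bounded, and their open-loop transition maps tend to $P$. Repeat such a loop periodically, with $\epsilon=C_0/U$ and $u_\star(t)=v_\epsilon(t/\epsilon)/\epsilon$. In the time $t/\epsilon$, a gain $cU$ becomes $cC_0$.

Let $z_l$ be the error after $l$ periods, in a chart at the base point, and let $\Delta_l=\max_{i\le l}|z_i|$. For small $c$, Gronwall's inequality and \eqref{gain} bound the error during the first $l+1$ periods by a fixed multiple of $\Delta_l$. Therefore, for any $\eta>0$,
\[
|z_{l+1}-Pz_l|\le\eta\Delta_l
\]
provided that $c$, $\epsilon$ and $\Delta_l$ are small enough.

Split $z=z^+ +z^-$, where $z^+$ corresponds to the eigenvalues of $P$ of modulus greater than one and $z^-$ to the others. Use a norm $|z|=\max(|z^+|,|z^-|)$ with $|Pz^+|\ge a_1|z^+|$ and $|Pz^-|\le a_2|z^-|$, where $a_1>a_2\ge1$. Take $\eta<(a_1-a_2)/2$ and $z_0=z_0^+\neq0$. By induction, $|z_l^+|=\Delta_l$ and $\Delta_{l+1}\ge(a_1-\eta)\Delta_l$ until the error leaves a fixed neighbourhood of zero. This proves (a).

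2) \emph{Static controller.} Let $B^\dagger$ be a smooth right inverse of $B$, and set $a=B^\dagger f$ and $w=u_\star+a(x_\star)$. For $\mu>\lambda$ take
\[
k(x,x_\star)=a(x_\star)-a(x)+\mu B^\dagger(x)\exp_x^{-1}(x_\star).
\]
Then $\dot x_\star=B(x_\star)w$ and $\dot x=B(x)w+\mu\exp_x^{-1}(x_\star)$. The transition map over $[s,t]$ is $e^{-\mu(t-s)}d\phi_{t,s}$, where $\phi$ is the flow of $Bw(t)$. A product of $l$ uniformly bounded block-triangular maps with $r$ isometric diagonal blocks has norm $O(l^{r-1})$. Hence
\[
|d\phi_{t,s}|\le C\Big(1+\int_s^t\|w\|\Big)^{r-1}.
\]
For bounded $u_\star$, the linearization is thus uniformly exponentially stable at every rate below $\mu$, and the nonlinear remainder is uniformly quadratic. Lyapunov's first method gives \eqref{stab}.

3) \emph{Global controller.} Let $\Pi_j:\calm\to\calm_j$ be the projection. Suppose that $\Pi_{j-1}x=\Pi_{j-1}x_\star$ at time $j-1$, which is automatic for $j=1$. Let $\sigma$ be a shortest geodesic in the common fibre from $\Pi_jx(j-1)$ to $\Pi_jx_\star(j-1)$, parametrized by $[j-1,j]$. Set $y(t)=\phi^j_{t,j-1}(\sigma(t))$, where $\phi^j$ is the flow induced by $\phi$ on $\calm_j$. This flow is isometric on fibres. So $\dot y$ differs from the projection of $Bw$ by a vertical vector $\nu(t)$ whose norm is the length of $\sigma$. The input
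\[
u=w-a(x)+(d\Pi_jB)^\dagger(x)\,\nu(t)
\]
keeps $\Pi_jx(t)=y(t)$, and gives $\Pi_jx=\Pi_jx_\star$ at time $j$. By compactness, the length of $\sigma$ is at most a fixed multiple of $d(x(j-1),x_\star(j-1))$. Since $a$ is Lipschitz, \eqref{gain} follows. After time $r$ we apply $u=u_\star$.
\end{proof}

\begin{cor}\label{cor:top}
A closed manifold carries a system with transitive inputs and a fixed-gain law stabilizing all its references with bounded input if and only if the manifold admits a homogeneous tower.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:tower}(a). For sufficiency, suppose that the Killing fields of the tower span $T\calm_{j-1}$. Their horizontal lifts under a principal connection are Killing on $\calm_j$. So are the Killing fields of the fibre, taken in a local trivialization and multiplied by a cutoff function on $\calm_{j-1}$. Together these fields span $T\calm_j$. By induction and compactness, finitely many Killing fields of the tower span $T\calm$. Take them as the $b_i$ and apply Theorem~\ref{thm:tower}(b).
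\end{proof}

\begin{rem}
Closed homogeneous Riemannian manifolds have nonnegative Euler characteristic and virtually abelian fundamental group. A tower therefore has $\chi(\calm)\ge0$ and virtually polycyclic $\pi_1(\calm)$, which excludes all closed hyperbolic manifolds. The admissible surfaces are the sphere, the projective plane, the torus and the Klein bottle. The last of these is excluded by Theorem~\ref{thm:closed} if all references are to be tracked.
\end{rem}

{\it Example 2:} On the Lie group $\mathbb T^2$ consider
\[
\dot\theta_1=(2+s_1\cos\theta_2)u_1,\qquad \dot\theta_2=(2+s_2\cos\theta_1)u_2 .
\]
For $(s_1,s_2)=(0,0)$ there is a strong CCM. For $(0,1)$ the flow of $b_2$ has unbounded derivative, so there is none. However, both fields are Killing for the tower $\theta\mapsto\theta_1$. A fixed-gain law thus stabilizes all references with bounded input, although none stabilizes all references. For $(1,1)$ the bracket $[b_1,b_2]$ vanishes at $(0,\pi)$, where its Jacobian has eigenvalues $\pm\sqrt3$. No tower makes both fields Killing, and the required gain grows at least linearly in $U$.

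\section{Concluding remarks}

For controllable systems, a Killing condition is necessary for tracking by feedforward plus a smooth correction that does not depend on the reference input. It holds in graded form for periodic references and in full for arbitrary ones. On closed manifolds with constant input rank, the convex conditions of \cite{WYM} lose nothing for the problem of tracking all references by such a law.

Two questions remain open. On noncompact manifolds we have not obtained {\bf C1} for a Riemannian metric, and we have shown the Killing metric to be smooth only for transitive inputs. On closed manifolds we do not know whether full actuation is necessary when only references with bounded input must be tracked.

\appendix

The first lemma is standard.

\begin{lem}\label{lem:trace}
Let $\mathbb F$ be $\mathbb Q$ or $\rea$. Let $\cals\subset GL(n,\mathbb F)$ be a semigroup that acts irreducibly on $\mathbb F^n$ and whose elements have spectral radius at most one. Then $\cals$ is bounded.
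\end{lem}

\begin{proof}
The algebra spanned by $\cals$ contains $I$ and has a faithful irreducible module, so it is simple. The kernel of the bilinear form ${\rm tr}(ST)$ on it is an ideal that does not contain $I$, hence is zero. Choose a basis $S_1,\dots,S_l$ of the algebra from $\cals$. The coordinates of $S\in\cals$ are then fixed linear functions of the numbers ${\rm tr}(SS_i)$, which lie in $[-n,n]$.
\end{proof}

\begin{lem}\label{lem:finite}
Let every $X\in\frb$ be Killing for a rough metric $g$ with $r=1$. If the $b_i$ are analytic, then $\dim\frb\le n(n+1)/2$. If they are complete, then $\dim\frb<\infty$.
\end{lem}

\begin{proof}
1) \emph{Analytic fields.} Fix a chart centred at a point. If $X(0)=0$, then $DX(0)$ is skew for $g(0)$. It therefore suffices to exclude a nonzero $X\in\frb$ whose lowest Taylor term $Y$ has degree $l\ge2$.

There is a constant $C$ such that the flow of $X$ satisfies $|d\phi_t(y)|\le C$ whenever $y$ and $\phi_t(y)$ lie in a fixed coordinate ball. Since $\phi_t(0)=0$, a continuity argument shows that on a smaller ball $\phi_t$ is defined and $C$-Lipschitz for all $t\in\rea$. The fields $\epsilon^{-l}X(\epsilon y)$ converge to $Y$, so the flow $\psi_t$ of $Y$ is complete and $C$-Lipschitz for all $t\in\rea$.

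By homogeneity, $\psi_t(sy)=s\psi_{s^{l-1}t}(y)$. Differentiating at $s=1$ gives
\[
d\psi_t(y)\,y=\psi_t(y)+(l-1)\,t\,d\psi_t(y)Y(y).
\]
The first two terms are bounded in $t$, while $|d\psi_t(y)Y(y)|\ge|Y(y)|/C$. So $Y=0$, a contradiction.

2) \emph{Complete fields.} The length distance $d_g$ is locally bi-Lipschitz equivalent to $d$. Its isometry group $\mathcal I$ is locally compact \cite[Thm.~I.4.7]{KN}. It is a Lie group by the argument of Repov\v s and \v S\v cepin \cite{RS}, which we recall. A locally compact group that acts effectively on a connected manifold and is not a Lie group contains the $p$-adic integers $\mathbb Z_p$ for some prime $p$. By Yang's theorem \cite{Yang}, $\calm/\mathbb Z_p$ would then have dimension at least $n+2$. But it is a $1$-Lipschitz image of $(\calm,d_g)$, so its Hausdorff dimension is at most $n$.

Let $\mathfrak c$ be the set of smooth complete fields whose flows lie in $\mathcal I$, and let $X,Y\in\mathfrak c$. The Trotter product and commutator formulas converge in $\mathcal I$ to one-parameter subgroups. Locally on $\calm$ and for small times, they also converge to the flows of $X+Y$ and $\pm[X,Y]$. Hence $\mathfrak c$ is a Lie algebra that embeds linearly in the Lie algebra of $\mathcal I$. It contains the $b_i$, and therefore $\frb$.
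\end{proof}

\begin{lem}\label{lem:tower}
Let $\calm$ be closed. If the inputs are transitive and the $b_i$ are Killing for a smooth graded metric, then they are Killing for a homogeneous tower.
\end{lem}

\begin{proof}
1) \emph{Reduction.} On a closed manifold $\caln$, consider a group $\Gamma$ of diffeomorphisms and a $\Gamma$-invariant Lie algebra $\frg$ of vector fields whose flows lie in $\Gamma$. Call the pair \emph{slow} if $\frg$ spans every tangent space and $\sup|d\gamma^l|$ grows at most polynomially in $l$ for each $\gamma\in\Gamma$. The automorphisms and the Killing fields of the graded metric form a slow pair on $\calm$. Here spanning follows from the orbit theorem, and the growth bound from block triangularity.

For a slow pair, fix a finite-dimensional subspace $W\subset\frg$ that spans every tangent space. Write $e^X$ for the time-one flow of $X$. The map $X\mapsto e^Xx$ on $W$ is a submersion near zero. Consequently $\Gamma$ is transitive, and any subspace of $T_x\caln$, or inner product on it, that is invariant under the stabilizer $\Gamma_x$ extends to a smooth $\Gamma$-invariant one over $\caln$.

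The flows of $\frg$ permute the leaves of any invariant foliation. So a field in $\frg$ that is tangent to a leaf at one point is tangent to the whole leaf. Suppose that the leaves are compact. Then the maps $(X,z)\mapsto e^Xz$, with $X$ small in a subspace of $W$ transverse to the leaf, trivialize a neighbourhood of each leaf. The foliation is thus a fibre bundle. The pair induces a slow pair on the base and, through stabilizers, on each fibre.

Choose a maximal chain of invariant foliations of $\calm$ with compact leaves. It defines bundles $\calm_j\to\calm_{j-1}$. The slow pair on each fibre is \emph{primitive}: its only invariant foliations with compact leaves are the two trivial ones. Indeed, any other could be spread by $\Gamma$ and inserted into the chain.

We show below that a primitive slow pair on $\caln$ preserves a Riemannian metric. Spreading these metrics by $\Gamma$ makes the fibres homogeneous and the above trivializations isometric, which proves the lemma.

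2) \emph{An isometric foliation.} The derivatives at $x$ of elements of $\Gamma_x$ have spectral radius at most one. By Lemma~\ref{lem:trace}, a minimal nonzero invariant subbundle $E$ has an invariant metric. The iterated brackets of sections of $E$ span invariant subbundles, and the last of these, $F$, is integrable. Each leaf of $F$ is an equiregular sub-Riemannian manifold. The isometries of such a manifold that fix a given point preserve a common Riemannian metric \cite[Cor.~1.7]{CL}. So $F$ has a $\Gamma$-invariant metric, and we may assume $F\ne T\caln$.

3) \emph{The leaves of $F$ are dense.} This step follows Molino's theory \cite{Mol}. Consider the smooth functions that are constant on leaves. The common kernel of their differentials is an invariant subbundle containing $F$. Its leaves are the components of the common level sets, which are compact. By primitivity, all these functions are constant.

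Let $C$ be the closure of a leaf. For small $\epsilon$, the set $O=\bigcup_{X\in W,\,|X|<\epsilon}e^XC$ is an open union of leaves. Let $\varphi\ge0$ be a nonzero bump function supported in $|X|<\epsilon$. The function
\[
x\mapsto\int_W\mathbf 1_O(e^Xx)\,\varphi(X)\,dX
\]
is smooth, by the submersion property, and constant on leaves. It is positive on $C$ and vanishes outside a neighbourhood of $C$ that shrinks with $\epsilon$. Hence $C=\caln$.

4) \emph{The algebra is finite-dimensional.} Let $\frk\subset\frg$ be the ideal of fields tangent to $F$. By density, it contains every field in $\frg$ that is tangent to $F$ at one point. In particular it spans $F$, and it contains every field in $\frg$ that has a zero. It also embeds in the Killing algebra of a leaf, so it is finite-dimensional.

The group $\Gamma$ preserves the supremum norm on $\frk$. Therefore $\frk$ is the sum of its centre and the compact semisimple algebra $[\frk,\frk]$. The orbits of the latter are compact, tangent to $F$, and form an invariant foliation. They must be points, so $\frk$ is abelian. A field in $\frk$ with a zero then vanishes on a whole leaf, and hence everywhere. So no nonzero field in $\frg$ has a zero. It follows that $\caln=H/\Lambda$, where $H$ is the simply connected group of $\frg$ and $\Lambda$ is a cocompact lattice.

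5) \emph{Conclusion.} The ideal $\frk$ defines a closed connected abelian normal subgroup $H_1$, and the image of $\Lambda$ in $H/H_1$ is dense. By Auslander's theorem \cite[Thm.~8.24]{Rag}, the closure of this image has solvable identity component. So $H$ is solvable.

A lattice in a connected solvable group meets the nilradical in a lattice \cite[Thm.~3.3]{Rag}. The orbits of the nilradical thus form an invariant foliation with compact leaves, and primitivity makes $H$ nilpotent. The same argument applied to the centre \cite[Prop.~2.17]{Rag} makes $H$ abelian.

So $\caln$ is a torus, and $\Gamma$ acts by affine maps. By primitivity their linear parts act irreducibly on $\Lambda\otimes\mathbb Q$. They are bounded by Lemma~\ref{lem:trace}, and hence preserve a flat metric.
\end{proof}

\end{document}
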